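# Dynamic Portfolios beyond Constant Rebalancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wang, Zhao and Jamieson (2026) showed that an investor can compete with any portfolio sequence of path length $P_T$ at regret $\widetilde O(\sqrt{TP_T})$, and at regret $\widetilde O(T^{1/3}P_T^{2/3})$ under bounded gradients. Path length charges for every change of weights, including changes caused by prices alone. We determine how far these guarantees can be strengthened by not charging for such passive drift.

A passive rule is any tree of funds, each of which either rebalances or holds its components. The comparator pays only for its total deviation $C$ from the rule. For every tree and every fixed number of assets, we find the minimax regret up to logarithmic factors. If the rule holds rebalanced funds, the two largest having $k_1$ and $k_2$ assets, the rate is
$$T^{1-\gamma}C^{\gamma},\qquad \gamma=\frac{4}{k_1+k_2+6},$$
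with or without bounded gradients. If the rule rebalances a held fund, the regret is linear even at $C=0$, and bounded gradients reduce it only to $\Theta(T\ln\ln T/\ln T)$ at $C=1$. Thus the square-root guarantee extends to exactly one further rule, buy-and-hold, and the fast rate extends to none.

## 1 Introduction

In online portfolio selection (OPS), a learner picks a portfolio $w_t$ in the simplex $\Delta_d$, observes a return vector $x_t$, and multiplies its wealth by $w_t^\top x_t$. Cover (1991) showed how to compete with the best constant rebalanced portfolio (CRP). For a changing comparator $u_1,\dots,u_T$, performance is measured by the dynamic regret
$$\text{D-Reg}_T(u_{1:T})=\sum_{t=1}^T\ln(u_t^\top x_t)-\sum_{t=1}^T\ln(w_t^\top x_t).$$
Bounds on it are usually stated in terms of the path length $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|_1$.

Path length treats constant rebalancing as the only passive behavior. An investor who never trades can have $P_T=\Theta(T)$, because prices move the weights. So can one who keeps a fixed split between bonds and an index fund. It is natural to want guarantees that charge such comparators only for their decisions.

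### 1.1 Related Work and Research Question

Zhang et al. (2026) proved that the minimax dynamic regret of OPS is $\widetilde\Theta(d+\sqrt{dTP_T})$ in the sublinear regime. Their Universal Dynamic Portfolio (UDP) attains this rate without a gradient bound. With a gradient bound, they obtained the faster dependence $T^{1/3}P_T^{2/3}$.

Their lower bound leaves no polynomial improvement of $\sqrt{TP_T}$ as a function of $P_T$. It does leave open whether $P_T$ can be replaced by something smaller, such as the least deviation of the comparator from any of several passive rules. We therefore ask:

> *Which kinds of passive drift can be removed from the path length without losing these rates?*

### 1.2 Our Results

We answer the question for all passive rules obtained by nesting rebalancing and holding.

**Table 1.** Minimax regret under a deviation budget $C\le T$, for fixed $d$ and up to additive logarithmic terms. Here $\gamma=4/(k_1+k_2+6)$ and $N=\min\{T,\,2+\ln(T/C)\}$.

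| Passive rule | Arbitrary returns | Bounded return ratios | Source |
|---|---|---|---|
| Rebalance everything | $\widetilde\Theta(\sqrt{TC})$ | $\widetilde O(T^{1/3}C^{2/3})$ | Zhang et al. (2026) |
| Hold everything | $\Theta(\sqrt{TC})$ | $\Theta(\sqrt{TC})$ | Section 3 |
| Hold rebalanced funds | $\widetilde\Theta(T^{1-\gamma}C^\gamma)$ | $\widetilde\Theta(T^{1-\gamma}C^\gamma)$ | Section 3.2 |
| Rebalance a held fund | $\Theta(T)$ | $\Theta(T\ln N/N)$ | Section 4 |

- **One Improvement Is Possible.** Path length can be replaced by the minimum of path length and turnover. UDP does not achieve this: its regret can be $\Omega(T/\ln T)$ against a comparator of constant turnover.

- **An Exponent Set by the Two Largest Funds.** Holding and rebalancing each admit a square-root rate, but no combination of them does. With one asset held next to a two-asset CRP, the rate is already $T^{5/9}C^{4/9}$. As the funds grow, the exponent of $T$ tends to one. A new algorithm based on limit orders attains all these exponents at once.

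- **The Order of the Operations Matters.** Rebalancing between one asset and a two-asset index fund rules out every polynomial saving over linear regret.

**Organization.** Section 2 gives the model. Sections 3 and 4 treat the two orders of nesting, and Section 5 concludes. Complete proofs are in the appendices.

## 2 Problem Setup and Related Work

### 2.1 Notation and Setup

For $1<G\le\infty$, let $\mathcal X_G$ be the set of $x\in(0,\infty)^d$ with $\max_i x_i\le G\min_i x_i$. For finite $G$, the loss gradients are bounded by $G$ in the sup norm.

A **passive rule** is a rooted tree $\mathcal T$ whose leaves are the $d$ assets. Each internal node has at least two children and is labelled R (rebalance) or H (hold). An R node keeps the shares of its children fixed. An H node lets them grow with their returns.

Formally, for a node $v$ let $r(v)=\sum_i u_ix_i/\sum_i u_i$, with both sums over the leaves below $v$. The passive update of a portfolio $u$ is
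$$\Phi_{\mathcal T}(u,x)_i=u_i\prod_{(v,v')}\frac{r(v')}{r(v)}.\tag{1}$$
The product is over the edges on the path from the root to $i$ whose parent $v$ is labelled H. The value is $0$ when $u_i=0$. The **active path length** is
$$P_T^{\mathcal T}=\sum_{t=2}^T\delta_t,\qquad \delta_t=\|u_t-\Phi_{\mathcal T}(u_{t-1},x_{t-1})\|_1 .$$
If all labels are R, this is $P_T$. If all are H, it is the turnover, written $P_T^{\mathrm H}$. We study
$$\mathcal R_T(\mathcal T,C,G)=\inf_{\text{learner}}\ \sup_{x_{1:T}\in\mathcal X_G^T}\ \sup_{u_{1:T}:\,P_T^{\mathcal T}\le C}\text{D-Reg}_T(u_{1:T}).$$
Learners may be taken deterministic, by concavity of the logarithm.

Every tree has one of three types.

- **Type I:** there is no H node.
- **Type II:** there is an H node, but none lies below an R node.
- **Type III:** some H node lies below an R node.

In Type II, the maximal subtrees without H nodes partition the assets into at least two **funds**, possibly singletons. The passive update preserves the composition of each fund and moves no money between funds. With $k_1\ge k_2$ the two largest fund sizes, put
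$$\kappa=\frac{k_1+k_2+2}{4},\qquad \gamma=\frac1{1+\kappa}=\frac4{k_1+k_2+6}.$$

Throughout, $0\le C\le T$ and $T$ is sufficiently large. Except in Proposition 1, constants in $O,\Omega,\lesssim$ may depend on $d$ and $G$. We write $z^+=\max\{z,0\}$ and $\ln^+z=(\ln z)^+$.

### 2.2 Related Work

**Dynamic Regret for Curved Losses.** Wang et al. (2026a), Wang et al. (2026b) and Li et al. (2026) improved the dimension dependence of the fast rate under bounded gradients. All three use the ordinary path length.

**Dynamical Models.** Measuring a comparator's deviation from given dynamics is due to Hall and Willett (2013); see also Zhang et al. (2018). Their guarantees use nonexpansive dynamics. Near a vertex of the simplex, an H node can expand distances by almost $G$ in each round, and our lower bounds exploit this.

**Switching Portfolios and Universal Coding.** Singer (1997) competed with strategies that move all their wealth between assets, using an update of the fixed-share kind (Herbster and Warmuth, 1998). Section 3.1 reanalyzes that algorithm. Blum and Kalai (1999) studied CRPs that pay for their turnover. The cost $\frac{k+1}2\ln n$ per segment, which drives our exponent, is known from the coding of piecewise stationary sources (Merhav, 1993).

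## 3 Holding Rebalanced Funds

### 3.1 Turnover

We start with the rule that holds everything.

**Proposition 1.** *There is a parameter-free algorithm that, in every market and for every comparator, ensures*
$$\text{D-Reg}_T\le\widetilde O\Big(d+\sqrt{dT\min\{P_T,\,P_T^{\mathrm H}\}}\Big).$$

The algorithm splits its wealth between UDP and logarithmically many copies of Singer's algorithm. UDP alone is not enough.

**Proposition 2.** *For $50\le C\le\sqrt T$, there are a market and a comparator with $P_T^{\mathrm H}\le C$ against which UDP has regret $\Omega(T\ln C/\ln T)$.*

Both propositions are proved in Appendix B.

### 3.2 The Minimax Rate

Since both pure rules admit a square-root rate, one might expect the same for all of Type II. The next theorem shows otherwise.

**Theorem 3.** *For every tree of Type II and every $G\in(1,\infty]$,*
$$\mathcal R_T(\mathcal T,C,G)=\Omega(T^{1-\gamma}C^\gamma).$$

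In the hard instance, the comparator alternates between the two largest funds in episodes of length about $n$. It seeds the idle fund with a fraction $\varepsilon$ of its wealth just before that fund rallies, and the market completes the transfer. This uses only $O(\varepsilon)$ of the budget, but forgoes $\ln(1/\varepsilon)$ in log wealth.

In return, the comparator chooses both the moment of the seed and its composition. For a fund of size $k$, these choices are worth $\ln n$ and $\frac{k-1}2\ln n$. A round trip breaks even at $\varepsilon\approx n^{-\kappa}$. The budget then allows $n\approx(T/C)^\gamma$, and the regret is of order $T/n$. Appendix C.1 gives the proof.

**A Matching Upper Bound via Limit Orders.** Fix a power of two $n\ge2$ and let $L=1+\log_2n$. An **order** is a tuple $(F,m,g,j,a)$ consisting of:

- a nonempty set $F\subseteq[d]$ and a composition $a\in\Delta_F$;
- a scale $m\in\{1,2,4,\dots,n\}$ and a placement time $g\in\{m,2m,\dots,n\}$;
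- a depth $j\in\{0,1,2,\dots\}$.

Orders carry the measure
$$\nu=\frac{m}{2^{d+1}nL(j+1)^2}\,\mathrm{Dir}_F(\tfrac12,\dots,\tfrac12)(\mathrm da),$$
whose total mass is at most one. For $s\ge g$, the portfolio of an order and its growth are
$$b_s=\frac{a+\rho_s\mathbf 1_F}{1+|F|\rho_s},\qquad \rho_s=\frac1{L(s-g+1)},\qquad S_a(r,t)=\prod_{s=r}^{t-1}b_s^\top x_s .$$

> **Algorithm 1: Limit-Order Portfolio** (for at most $n$ rounds)
>
> Open one account of value $1$ that plays the uniform portfolio. In each round $t$:
>
> 1. Let $V_t$ be the total value of the open accounts.
> 2. Execute every unexecuted order with $g\le t$ and $S_a(g,t)\le e^{-j}V_t/V_g$. Each opens an account of value $V_t\,\mathrm d\nu$, which plays $b_s$ in all rounds $s\ge t$.
> 3. Play the value-weighted average $w_t$ of the accounts' portfolios. After seeing $x_t$, multiply each account's value by its return.

An order therefore buys once its portfolio has fallen by a factor $e^j$ relative to $V_t$.

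The full algorithm is a wealth mixture of restarted copies of Algorithm 1. The parameter $n$ is uniform on $\{2,4,\dots,2^{\lceil\log_2T\rceil}\}$. A restart occurs before round $t\ge2$ independently with probability $1/t$. A copy that has run for $n$ rounds plays uniformly until its next restart.

**Theorem 4.** *In every market, simultaneously for all trees of Type II and all comparators, the full algorithm ensures*
$$\text{D-Reg}_T\le O\big(\ln T+T^{1-\gamma}(P_T^{\mathcal T})^\gamma\ln^3T\big).$$

The algorithm needs no knowledge of the tree, the budget or $G$.

### 3.3 Proof Sketch of Theorem 4

It suffices to obtain logarithmic regret over $n$ rounds with budget $\varepsilon\approx n^{-\kappa}$. The difficulty is that a fund of weight $p$ can change its composition by $\varepsilon/p$, so a small fund is far from a CRP.

We trace each fund backward for as long as one order's portfolio tracks it within a constant factor. If this stretch begins after round 1, then for some $m$ the fund has weight at most about $m\varepsilon$ roughly $m$ rounds into the stretch. Guessing that round would let the learner invest only a fraction $1/n$ of its wealth there, which is too little by a factor $m$.

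The $m$ preceding rounds contain a multiple of $m$, however. Orders placed at that time have mass about $m/n$, and some of them wait for the dip. This recovers the factor $m$. An induction that weights the largest fund differently from the others then yields the average of $(k_1+1)/2$ and $(k_2+1)/2$, which is $\kappa$. Appendix C.2 gives the details.

**Remark (Sources of the Ingredients).** The Dirichlet$(\frac12)$ prior is from Cover and Ordentlich (1996). The Dirichlet comparator and the division into blocks follow Zhang et al. (2026). Mixing over price thresholds is from Dawid et al. (2011) and Koolen and Vovk (2014).

## 4 Rebalancing Held Funds

In Type II, the comparator pays $\ln(1/\varepsilon)$ to have a seed of size $\varepsilon$ amplified. In Type III this cost disappears. One stock can decay inside the held fund while rebalancing against an outside asset keeps the comparator's wealth intact.

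**Theorem 5.** *Let $\mathcal T$ be of Type III, and let $N=\min\{T,\,2+\ln(T/C)\}$.*

1. *If $G<\infty$, then $\mathcal R_T(\mathcal T,C,G)=\Theta(T\ln N/N)$.*
2. *If $G=\infty$, then $\mathcal R_T(\mathcal T,C,G)=\Theta(T)$, even for $C=0$.*

With bounded ratios, exactly passive comparators thus cost $\Theta(\ln T)$. A total deviation of $T^{-100}$ already raises the cost to $\Theta(T\ln\ln T/\ln T)$. The proof is in Appendix D.

We can now answer the question of Section 1.1.

**Corollary 6.** *Let $\mathfrak F$ be a nonempty family of passive rules and $P^*=\min_{\mathcal T\in\mathfrak F}P_T^{\mathcal T}$.*

1. *For any $G\in(1,\infty]$, regret $\widetilde O(1+\sqrt{TP^*})$ is attainable if and only if no tree in $\mathfrak F$ uses both labels.*
2. *For $G<\infty$, regret $\widetilde O(1+T^{1/3}(P^*)^{2/3})$ is attainable if and only if no tree in $\mathfrak F$ uses the label H.*

*Proof.* Sufficiency follows from Proposition 1 and Zhang et al. (2026, Section 4). For necessity, take $C=1$ in Theorems 3 and 5. A tree with both labels forces regret $\Omega(T^{5/9})$, and a tree with an H node forces $\Omega(\sqrt T)$. ∎

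## 5 Conclusion

Among rules built from rebalancing and holding, the square-root guarantee survives only for the two pure rules, and the fast rate only for pure rebalancing. For every other rule we have identified the rate that replaces them.

Three questions remain open. The Type II bounds differ by a factor $\ln^3T$. We have not optimized the dependence on $d$ or given an efficient implementation of Algorithm 1. Finally, we do not know the rates when deviations are measured in Jensen–Shannon distance.

## References

- A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.
- T. Cover. Universal portfolios. *Mathematical Finance*, 1991.
- T. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Trans. Inf. Theory*, 1996.
- A. P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin and V. Vovk. Insuring against loss of evidence in game-theoretic probability. *Statistics & Probability Letters*, 2011.
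- E. Hall and R. Willett. Dynamical models and tracking regret in online convex programming. *ICML*, 2013.
- M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- W. Koolen and V. Vovk. Buy low, sell high. *Theoretical Computer Science*, 2014.
- Y. Li et al. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.
- N. Merhav. On the minimum description length principle for sources with piecewise constant parameters. *IEEE Trans. Inf. Theory*, 1993.
- E. Ordentlich and T. Cover. The cost of achieving the best portfolio in hindsight. *Mathematics of Operations Research*, 1998.
- Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.
- Y. Singer. Switching portfolios. *International Journal of Neural Systems*, 1997.
- Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan and L. Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026a.
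- Y.-H. Wang, P. Zhao and Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026b.
- L. Zhang, S. Lu and Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.
- Y.-J. Zhang, Y.-X. Wang, P. Zhao and K. Jamieson. Universal dynamic portfolios. arXiv:2609.34643, 2026.

## Appendix A. Useful Lemmas

Call a finitely supported random market in $\mathcal X_G^T$ **fair** if $\mathbb E[x_{t,i}\mid x_{1:t-1}]\le1$ for all $t$ and $i$. The first lemma is the argument of Shtarkov (1987) and Ordentlich and Cover (1998).

**Lemma 7.** *Let $U^*$ be the supremum of $\prod_tu_t^\top x_t$ over comparators with $P_T^{\mathcal T}\le C$. For every fair market, $\mathcal R_T(\mathcal T,C,G)\ge\ln\mathbb E\,U^*$.*

*Proof.* A learner's final wealth $W$ satisfies $\mathbb EW\le1$. If its regret never exceeds $R$, then $U^*\le e^RW$. ∎

In our constructions, unspecified returns equal $1$, including all returns in leftover rounds.

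**Lemma 8.** *Let $a\in\Delta_k$, $n\ge2$, and $A\sim Q_a=\mathrm{Dir}(\mathbf 1+na)$. For every $y\in(0,\infty)^k$ and every measurable $f$ bounded away from $0$ and $\infty$,*
$$\mathbb E\ln(A^\top y)\ge\ln(a^\top y)-\frac kn,\qquad \int f\,\mathrm d\mathrm{Dir}(\tfrac12)\gtrsim n^{-\frac{k-1}2}\exp\big(\mathbb E\ln f(A)\big).$$

*Proof.* The first bound is from Zhang et al. (2026). With $\psi$ the digamma function,
$$\mathbb E\ln A_i=\psi(1+na_i)-\psi(n+k)\ge\ln a_i-k/n.$$
Apply Jensen's inequality to the increasing convex function $z\mapsto\ln\sum_iy_ie^{z_i}$.

For the second bound, the KL divergence from $Q_a$ to $\mathrm{Dir}(\frac12)$ equals
$$\ln\frac{\Gamma(n+k)}{\prod_i\Gamma(1+na_i)}+\sum_i\big(na_i+\tfrac12\big)\big(\psi(1+na_i)-\psi(n+k)\big)+O(1).$$
Stirling's formula gives $\ln\Gamma(1+z)=(z+\frac12)\psi(1+z)-z+O(1)$ uniformly in $z\ge0$. The divergence is therefore $\frac{k-1}2\psi(n+k)+O(1)=\frac{k-1}2\ln n+O(1)$. Change measure to $Q_a$ and apply Jensen's inequality. ∎

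## Appendix B. Omitted Proofs for Section 3.1

**Proof of Proposition 1.** For $\alpha\in(0,\frac12]$, let $w_1$ be uniform and set
$$w_{t+1,i}=(1-\alpha)\frac{w_{t,i}x_{t,i}}{w_t^\top x_t}+\frac\alpha d.$$
Let $U_i$ and $W_i$ be the money that the comparator and this learner have in asset $i$, and let $M=\max_iU_i/W_i$. Initially $M\le d$, and market moves leave $M$ unchanged.

After the trades that precede round $t$, the comparator has at most $M(W_i+\delta_t\|W\|_1)$ in asset $i$. The learner has $(1-\alpha)W_i+\alpha\|W\|_1/d$. So $M$ grows by a factor of at most $\max\{1/(1-\alpha),\,d\delta_t/\alpha\}$, and
$$\text{D-Reg}_T\le\ln d+2\alpha T+\sum_t\ln^+(d\delta_t/\alpha).$$

If $P_T^{\mathrm H}\le T/d$, use $\ln^+z\le z$ and $\alpha\asymp\max\{1/T,\sqrt{dP_T^{\mathrm H}/T}\}$. Otherwise use $\alpha=\frac12$, the bound $\ln^+z\le\sqrt z$, and Cauchy–Schwarz. Both cases give $O(\ln d+\sqrt{dTP_T^{\mathrm H}})$.

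Split the initial wealth equally among UDP and the learners with $\alpha=2^{-j}$, $1\le j\le\lceil\log_2T\rceil$. This adds $O(\ln\ln T)$ to the regret. ∎

**Proof of Proposition 2.** The wealth of UDP is the expected wealth of a strategy that draws a uniformly random portfolio and redraws it with probability $1/t$ before each round $t\ge2$.

Let $\ell=2\lceil\log_2T\rceil$ and $K=\lfloor T/\ell\rfloor-1$. In each round one asset, the winner, returns $1$, and all others return $z$. The winner alternates between assets 1 and 2, changing after rounds $\ell,2\ell,\dots,K\ell$.

First take $z=0$, and consider the disjoint windows of $\ell$ rounds centered at the changes. A portfolio that is constant on a window earns at most $2^{-\ell}\le1/T$ there. A redraw occurs in the $j$th window with probability at most $2/j$, independently across windows. Hence UDP's wealth is at most $3^K/K!$. By continuity, it is at most twice this for small $z>0$.

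Put $\varepsilon=C/(2K)$ and take $z\le\varepsilon^2$. The comparator starts in asset 1. Just before each change, it raises the weight of the coming winner to $\varepsilon$, and otherwise it holds. After each change the old winner has weight at most $z/\varepsilon\le\varepsilon$, so each trade costs at most $2\varepsilon$. The turnover is thus at most $C$, and the final wealth is at least $\varepsilon^K$.

Since $K!\ge(K/e)^K$, the regret is at least $K\ln\frac{C}{6e}-\ln2$. ∎

## Appendix C. Omitted Proofs for Section 3.2

### C.1 Proof of Theorem 3

Fix a finite $z\in(1,G]$, and fix $\eta\in(0,1)$ with $1+\eta d/(1-\eta)\le G$. Let $\varepsilon=K_0n^{-\kappa}$ and $h=\lceil\log_z\varepsilon^{-2}\rceil$. The constant $K_0$ is chosen below, and $n$ is then assumed large.

**Hard Example Construction.** The market consists of independent episodes of $2n$ rounds. The two largest funds alternate as the *target*, and the other of the two is the *source*. Let $k$ be the size of the target.

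- *Rally phase ($n$ rounds).* Let $X_t$ be a random walk from $0$ that steps up with probability $1/(1+z)$ and down otherwise. Every target asset returns $z^{X_t-X_{t-1}}$. The episode *succeeds* if $X_t-\min_{s\le t}X_s$ reaches $h$ during the phase. After that moment, all returns in the phase are $1$.
- *Test phase ($n$ rounds).* In each round, draw $y_t$ uniformly from the target. Asset $y_t$ returns $1-\eta+\eta k$, and all other assets return $1-\eta$.

This market is fair and lies in $\mathcal X_G$.

**The Probability of Success.** Let $\mu=(z-1)/(z+1)$, and let $\sigma_j$ be the hitting time of $-j$, so that $\mathbb E\sigma_j=j/\mu$. Attempt $j\ge0$ starts at $\sigma_j$. It wins if the walk reaches $-j+h$ before $-j-1$.

Since $z^{X_t}$ is a martingale, an attempt wins with probability at most $z^{-h}$. Also $nz^{-h}\le n\varepsilon^2\to0$. For $j\le\mu n/8$, Markov's inequality therefore shows that, with probability at least $\frac12$, $\sigma_j\le n/2$ and all earlier attempts lose.

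A path with net rise $h$ has $z^{-h}$ times the probability it has under the mirrored walk, whose drift is $+\mu$. The mirrored walk never hits $-1$ with probability $1-1/z$. It needs more than $n/2$ steps to reach $h$ with probability at most $2h/(\mu n)\to0$. So an attempt wins within $n/2$ steps with probability $\gtrsim z^{-h}$. Summing over $j$ gives
$$\Pr(\text{success})\gtrsim nz^{-h}.\tag{2}$$

**The Value of the Test.** A target with composition $a$ returns $kb_{y_t}$, where $b=(1-\eta)\mathbf 1/k+\eta a$. The set of such $b$ contains $\gtrsim n^{k-1}$ empirical types of length $n$. By Stirling's formula, each of these types has probability $\gtrsim n^{-(k-1)/2}$ under its own distribution. Therefore
$$\mathbb E\max_a\prod_t kb_{y_t}=\sum_{y}\max_b\prod_tb_{y_t}\gtrsim n^{\frac{k-1}2}.\tag{3}$$

**The Comparator.** Suppose that all episodes succeed. The comparator starts in the first source and uses only the two funds. We maintain that the target has weight at most $\varepsilon$ when an episode begins.

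The comparator is passive until the winning attempt starts. At that time the target's price has not risen. So its weight is still at most $\varepsilon$, and at least half of the wealth remains.

The comparator now gives the target weight $\varepsilon$ and the composition that maximizes the product in (3). It keeps the composition of the source. This costs at most $2\varepsilon$, and it is the only active move in the episode.

After the rally, the source has weight at most $1/(\varepsilon z^h)\le\varepsilon$. Its weight cannot increase during the test, so the invariant holds for the next episode. The episode multiplies the wealth by at least $\frac12\varepsilon z^h\max_a\prod_tkb_{y_t}$.

**Combining All.** By (2), (3) and independence, each pair of episodes contributes to $\mathbb EU^*$ a factor
$$\gtrsim\ \varepsilon^2n^{\frac{k_1+1}2+\frac{k_2+1}2}=K_0^2.$$
The implied constant does not depend on $K_0$, so we may choose $K_0$ to make this factor at least $e$.

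The active path length is at most $\varepsilon T/n=K_0Tn^{-1/\gamma}$. This is at most $C$ for $n=\lceil K_1(T/C)^\gamma\rceil$ with a large constant $K_1$. Lemma 7 gives $\mathcal R_T\ge\lfloor T/(4n)\rfloor$, which proves the theorem when $4n\le T$.

Otherwise $T^{1-\gamma}C^\gamma=O(1)$. In that case use one round in which two assets return $1\pm\eta$ in random order. Holding the better asset gives $\mathcal R_T\ge\ln(1+\eta)$. ∎

### C.2 Proof of Theorem 4

Write $\beta_F=(|F|+1)/2$. No constant in this subsection depends on $G$.

Let $\alpha_t$ be the $\nu$-mass of the orders executed in round $t$. Then $V_{t+1}=(1+\alpha_t)V_t\,w_t^\top x_t$ and $\sum_t\alpha_t\le1$, so
$$\prod_{s\le t}w_s^\top x_s\ge V_{t+1}/e.\tag{4}$$

**Lemma 9.** *Fix $F,m,g$ as in an order, times $g\le r\le t\le n$, and $a\in\Delta_F$. With $D(a)=\ln\frac{V_r}{V_gS_a(g,r)}$,*
$$V_{t+1}\gtrsim\frac{m}{Ln^{\beta_F}}\cdot\frac{V_r\,S_a(r,t+1)}{(L+D(a)^+)^2}.$$

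*Proof.* On $\Delta_F$, the return $b_s^\top x_s$ is a linear function of $a$ with positive coefficients. For $A\sim Q_a$, Lemma 8 therefore gives $\mathbb E\ln S_A\ge\ln S_a-d$ on every interval of at most $n$ rounds.

Orders of depth $0$ are executed at time $g$. If $r>g$, Lemma 8 shows that their accounts give $V_r\gtrsim V_gS_{a'}(g,r)/(Ln^{\beta_F})$ for every $a'$. Hence $D(a')\ge-O(L)$ for every $a'$, and this also holds when $r=g$. It follows that
$$\mathbb E\,D(A)^+\le\mathbb E\,D(A)+O(L)\le D(a)+O(L).\tag{5}$$

For each $a'$, the order with depth $j=\lfloor D(a')^+\rfloor$ is executed at some time $\tau\in[g,r]$. Its value per unit mass at time $t+1$ is
$$V_\tau S_{a'}(\tau,t+1)\ge e^jV_gS_{a'}(g,t+1)\ge e^{-1}V_rS_{a'}(r,t+1).$$
Integrating over these orders gives
$$V_{t+1}\gtrsim\frac{mV_r}{nL}\int\frac{S_{a'}(r,t+1)}{(1+D(a')^+)^2}\,\mathrm{Dir}_F(\tfrac12)(\mathrm da').$$
Apply Lemma 8, and bound $\mathbb E\ln(1+D(A)^+)$ by Jensen's inequality and (5). ∎

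**Lemma 10.** *There is a constant $c_0>0$ such that the following holds for every tree of Type II. Over at most $n$ rounds, Algorithm 1 has regret $O(\ln n)$ against every comparator of active path length at most $\varepsilon=c_0n^{-\kappa}L^{-4}$.*

*Proof.* The map (1) is continuous. After halving $c_0$, it suffices to treat comparators whose weights are all positive.

Let $U_t$ be the comparator's wealth before round $t$, with $U_1=1$. For a fund $F$, let $p_t$ be its weight in $u_t$ and $a_t$ its composition. Its values after and before the active move at time $t$ are
$$Y_t=p_tU_t,\qquad Z_t=Y_{t-1}\,a_{t-1}^\top x_{t-1},$$
with $Z_1=Y_1$. We add a superscript $F$ when needed. Note that $\sum_FZ_t^F=U_t$.

By the definition of $\delta_t$, we have $\|Y_ta_t-Z_ta_{t-1}\|_1\le\delta_tU_t$. With $\theta_t=\delta_t/p_t$, this implies
$$|Y_t-Z_t|\le\theta_tY_t,\qquad\|a_t-a_{t-1}\|_1\le2\theta_t.\tag{6}$$

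Let $\Lambda=K_2L^3n^d$ for a large constant $K_2$. Put $\lambda_F=\Lambda n^{(k_1-k_2)/4}$ for one largest fund and $\lambda_F=\Lambda$ for all others. Let $\lambda'_F=\sum_{F'\ne F}\lambda_{F'}$. The exponent $\beta_F-\kappa$ equals $(k_1-k_2)/4$ for that largest fund and is at most $-(k_1-k_2)/4$ for the others. Hence
$$n^{\beta_F-\kappa}\lambda'_F\le d\lambda_F.\tag{7}$$

We prove by induction on $t$ that
$$Z_t^F\le\lambda_FV_t\quad\text{for every fund }F.\tag{8}$$
Together with (4), this proves the lemma. The claim holds at $t=1$. Assume it up to time $t$, fix $F$, and put $a=a_t$.

**Tracing the Fund Backward.** For $1\le g\le t$, let
$$\sigma(g)=\sum_{g<s\le t}(s-g)\theta_s.$$
This is nonincreasing in $g$, and $\sigma(t)=0$. Let $g^*$ be the least $g$ with $\sigma(g)\le1/(2L)$.

Take any placement time $g\in[g^*,t]$. For $s\in[g,t]$, (6) gives
$$\|a_s-a\|_1\le2\sum_{s<s'\le t}\theta_{s'}\le\frac{2\sigma(g)}{s-g+1}\le\rho_s.$$
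Hence $a_s^\top x_s\le(1+d\rho_s)\,b_s^\top x_s$. We also have $\sum_s\rho_s\le1$ and $\prod_{g<s\le t}(1-\theta_s)\ge\frac12$. Using $Y_s\le Z_s/(1-\theta_s)$, we obtain for all $r\in[g,t]$
$$Y_r\le2e^dY_gS_a(g,r),\qquad Z_{t+1}\le2e^dY_rS_a(r,t+1).\tag{9}$$

**Case 1 ($g^*=1$).** Apply (9) and Lemma 9 with $m=g=r=1$. Since $Y_1\le1=V_1$, we get $Z_{t+1}\lesssim L^3n^{\beta_F}V_{t+1}$. This gives (8) at time $t+1$ when $K_2$ is large.

**Case 2 ($g^*>1$).** Here $\sigma(g^*-1)>1/(2L)$, while $\sum_s\delta_s\le\varepsilon$. So some $r\in[g^*,t]$ satisfies
$$p_r\le2L\varepsilon(r-g^*+1).$$
Let $m$ be the largest power of two not exceeding $r-g^*+1$, and let $g$ be a multiple of $m$ in $[g^*,r]$. Then $p_r\le4Lm\varepsilon$.

Since $\kappa\ge1$, a small $c_0$ ensures $Z_r\le(p_r+\varepsilon)U_r\le U_r/2$. The other funds therefore hold at least half of the wealth, and (8) gives $U_r\le2\lambda'_FV_r$. We may thus write
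$$Y_r=e^{-\Delta}\cdot8mn^{-\kappa}L^{-3}\lambda'_FV_r\quad\text{with }\Delta\ge\ln(1/c_0).\tag{10}$$

By (8), $Y_g\le U_g\le(\lambda_F+\lambda'_F)V_g$. The first inequality of (9) and (10) then yield
$$D(a)\le\ln\frac{2e^dY_gV_r}{V_gY_r}\le\Delta+O(L).$$
Now combine the second inequality of (9) with (10), Lemma 9 and (7):
$$Z_{t+1}\lesssim e^{-\Delta}(1+\Delta)^2\,n^{\beta_F-\kappa}\lambda'_FV_{t+1}\lesssim e^{-\Delta}(1+\Delta)^2\lambda_FV_{t+1}.$$
The implied constants do not depend on $c_0$. Since $\Delta\ge\ln(1/c_0)$, a small $c_0$ gives (8) at time $t+1$. ∎

**Proof of Theorem 4.** Write $P=P_T^{\mathcal T}$. Cut the horizon greedily into maximal blocks of length at most $n$ and internal active path length at most $\varepsilon$. Each block but the last either has length $n$ or, together with the move that follows it, uses more than $\varepsilon$. So the number of blocks is
$$M\le1+T/n+P/\varepsilon.$$

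Restarting exactly at the block boundaries has prior probability at least $T^{-M}$. By Lemma 10,
$$\text{D-Reg}_T\lesssim M\ln T\lesssim\big(1+T/n+Pn^\kappa\ln^4T\big)\ln T.$$

Choose $n$ within a factor two of $\min\{T,(T/(P\ln^4T))^\gamma\}$. This gives $O(\ln T+T^{1-\gamma}P^\gamma\ln^{1+4\gamma}T)$, and $4\gamma\le2$. If the minimum is below $2$, take $n=2$; the same bound then follows from $M\le T$. ∎

## Appendix D. Omitted Proofs for Section 4

Take an H node below an R node. Choose assets 1 and 2 under different children of the H node. Choose asset 0 under a child of the R node that does not contain the H node.

On portfolios supported on these three assets, the passive update fixes the weight of asset 0 and multiplies $u_2/u_1$ by $x_2/x_1$. Both lower bounds use only such portfolios.

### D.1 Lower Bound for $G<\infty$

Fix $\eta\in(0,1)$ with $(1+\eta)/(1-\eta)\le G$. The market has independent episodes of $n$ rounds, with $n$ large. In an episode, draw uniform signs $\xi_t$ and set
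$$(x_{t,0},x_{t,1},x_{t,2})=(1-\eta\xi_t,\ 1+\eta\xi_t,\ 1).$$
Assets 1 and 2 exchange roles after each episode. This market is fair.

The comparator keeps weight $\frac12$ on asset 0. It starts the episode with $u_2/u_1=e^{-\theta}$ and is passive within the episode. Put $X_t=-\sum_{s\le t}\ln(1+\eta\xi_s)$. In round $t$, the share of asset 2 in the held fund is
$$\pi_t=\frac1{1+e^{\theta-X_{t-1}}},$$
and the comparator's return is $1-\frac12\eta\pi_t\xi_t$.

Its wealth multiplier is therefore the density of a probability measure $\mathbb P_\theta$ on sign sequences. Under $\mathbb P_\theta$, the increment $X_t-X_{t-1}$ has conditional mean $\mu+\mu'\pi_t$, where
$$\mu=-\tfrac12\ln(1-\eta^2)>0,\qquad\mu'=\tfrac\eta4\ln\tfrac{1+\eta}{1-\eta}>0.$$
Let $A_t=\sum_{s\le t}(\mu+\mu'\pi_s)$ and
$$E_\theta=\Big\{\max_{t\le n}|X_t-A_t|\le K_3\sqrt n\Big\}.$$
Doob's $L^2$ inequality gives $\mathbb P_\theta(E_\theta)\ge\frac12$ for a suitable constant $K_3$.

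Take $\theta\in[\mu n/4,\mu n/2]$ and work on $E_\theta$. The process $A_t$ rises by at least $\mu$ per round. So outside $O(\sqrt n)$ rounds, $\pi_t$ is within $e^{-\sqrt n}$ of $\mathbf 1\{A_{t-1}>\theta\}$. Hence $A_t$ crosses $\theta$ at time $\theta/\mu+O(\sqrt n)$, and
$$X_n=(\mu+\mu')n-\theta\mu'/\mu+O(\sqrt n).$$
For values of $\theta$ spaced $n^{3/4}$ apart, the events $E_\theta$ are therefore disjoint. The comparator picks, in hindsight, the value whose event occurs. Each episode then contributes to $\mathbb EU^*$ a factor $\sum_\theta\mathbb P_\theta(E_\theta)\gtrsim n^{1/4}$.

On $E_\theta$ we have $X_n-\theta\ge\mu n/4$. So asset 1 ends the episode with share at most $e^{-\mu n/4}$. The share it needs at the start of the next episode obeys the same bound. Each transition thus costs at most $e^{-\mu n/4}$.

Take $n=\min\{T,\lceil K_4N\rceil\}$ with a large constant $K_4$. If $n=T$, there is no transition. Otherwise the total cost is at most $Te^{-\mu n/4}\le C$. Lemma 7 gives
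$$\mathcal R_T\gtrsim\lfloor T/n\rfloor\ln n\gtrsim T\ln N/N.\qquad∎$$

### D.2 Upper Bound for $G<\infty$

Normalize the returns to $[1,G]^d$. Every node that appears in (1) has weight at least $u_i$. The partial derivatives of $r(v)$ are at most $G$ divided by the weight of $v$. Hence (1) has bounded partial derivatives, and $\Phi_{\mathcal T}(\cdot,x)$ is $B$-Lipschitz in $\ell_1$ for a constant $B\ge2$.

**Reduction to Passive Sequences.** Consider a block of at most $n$ rounds with active path length at most $\varepsilon=B^{-2n}$. The passive sequence started from $(1-\varepsilon)u_1+\varepsilon\mathbf 1/d$ stays within $3\varepsilon B^n\le3/n$ of the comparator. Their log wealths therefore differ by $O(1)$. The starting log weights of this passive sequence lie in $[-O(n),0]$.

**A Polynomial Net.** Compare two passive sequences whose starting log weights differ by at most $\zeta$. Let $e_h$ be the largest difference between their values of $\ln r(v)$, over all rounds of the block and all nodes of height at most $h$. Then $e_0=0$.

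At an R node the shares of the children are constant. At an H node they are proportional to the initial shares times the children's cumulative returns. In both cases the log shares differ by at most $2(2\zeta+ne_{h-1})$. Hence
$$e_h\le4\zeta+(2n+1)e_{h-1}.$$
The height is at most $d$, so $\zeta=(2n+1)^{-d-1}$ makes the log wealths differ by $O(1)$. A net of $n^{O(1)}$ starting points therefore suffices. Splitting wealth equally among them gives regret $O(\ln n)$ on the block.

**Combining All.** Restart this procedure every $n$ rounds. At most $C/\varepsilon$ blocks exceed the budget $\varepsilon$, and each costs at most $n\ln G$. The regret is thus
$$O\big((T/n)\ln n+nCB^{2n}\big).$$
Take $n=\min\{T,\max\{2,\lfloor\ln(T/C)/(8\ln B)\rfloor\}\}$, so that $n\asymp N$. Then $C\le TB^{-8(n-2)}$, and the second term is $O(T/n)$. ∎

### D.3 The Case $G=\infty$

The uniform portfolio has regret at most $T\ln d$, so only the lower bound needs proof.

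Fix an odd $n$ with $2\Pr(\mathrm{Bin}(n,\frac9{16})>\frac n2)\ge1.9$. Let $J=\lfloor T/(n+1)\rfloor$, and let $M$ be a large constant. Write $X$ for the running sum of $\ln(x_{t,1}/x_{t,2})$. Asset 0 always returns $1$. Episode $j\in[J]$ has two parts.

- In its first round, one of assets 1 and 2 receives a return of at most $1$, chosen to make $X=-M\sum_{i<j}\sigma_i2^{J-i}$.
- In each of the next $n$ rounds, assets 1 and 2 return $1+\xi_t/2$ and $1-\xi_t/2$, with independent uniform signs $\xi_t$. Let $\sigma_j$ be the majority of these signs.

This market is fair. Take the exactly passive comparator with weight $\frac34$ on asset 0 and initial log-odds
$$\ln(u_1/u_2)=M\sum_{i\le J}\sigma_i2^{J-i}.$$

The first round of episode $j$ multiplies its wealth by at least $\frac34$. Its log-odds then equal $M\sum_{i\ge j}\sigma_i2^{J-i}$, which has sign $\sigma_j$ and magnitude at least $M$. They move by at most $n\ln3$ in the rest of the episode.

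For large $M$, those $n$ rounds therefore multiply the wealth by at least $0.9\prod_t(1+\sigma_j\xi_t/8)$. These products are independent across episodes, and each has expectation $2\Pr(\mathrm{Bin}(n,\frac9{16})>\frac n2)\ge1.9$. Hence
$$\mathbb EU^*\ge(0.75\cdot0.9\cdot1.9)^J\ge1.28^J.$$
Lemma 7 gives $\mathcal R_T(\mathcal T,0,\infty)=\Omega(T)$. ∎
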